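# Exact step sizes and a convexity threshold for an algorithm for quasi-variational inclusions and Lipschitz pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Yao, Agarwal and Liou for a quasi-variational inclusion and a fixed point problem of a Lipschitz pseudocontraction that have a common solution. In Hilbert spaces, we find the exact set of constant Ishikawa step sizes for which it converges strongly for all admissible data. With suitable vanishing step sizes and an averaged forward step, the same algorithm converges strongly in every $L^p$, $1<p<\infty$. It also does so in every uniformly convex, uniformly smooth space whose modulus of convexity is not $O(\varepsilon^3)$. The cubic threshold is sharp: in a smooth three-dimensional space with modulus at least $c\varepsilon^3$, one problem defeats every choice of parameters.

**MSC:** 47H06; 47H09; 47J25; 46B20

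**Keywords:** quasi-variational inclusion; pseudocontraction; Ishikawa step; accretive operator; modulus of convexity

## 1 Introduction

Let $X$ be a real Banach space and $C\subset X$ a nonempty closed convex set. Given $A:C\to X$, $B:X\to2^X$ and a Lipschitz pseudocontraction $T:C\to C$, we look for a point of
$$\Gamma:=\operatorname{Fix}(T)\cap(A+B)^{-1}(0).$$
Two special cases are classical.

(1) If $T=I$, this is the quasi-variational inclusion $0\in Au+Bu$. In a Hilbert space it includes variational inequalities over $C$.

(2) If $C=X$ and $A=B=0$, it is the fixed point problem for $T$.

Mann's iteration can fail for Lipschitz pseudocontractions [1]. The usual substitute is Ishikawa's step [2],
$$T_{\gamma,\zeta}:=(1-\gamma)I+\gamma T\big((1-\zeta)I+\zeta T\big).$$
Yao, Agarwal and Liou combined it with a forward–backward step. In their notation, $\gamma=1-\nu$.

**Theorem 1.1** ([3, Theorem 3.2]) *Let $X$ be a Hilbert space. Suppose that $A$ is $\alpha$-inverse strongly monotone, $0<\lambda<2\alpha$, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, $T$ is an $L$-Lipschitz pseudocontraction with $L>1$, and $\Gamma\ne\emptyset$. Let $F:C\to X$ be Lipschitz and $\varsigma$-strongly monotone, and let $f:C\to C$ be a $\rho$-contraction with $\rho<\varsigma/2$. Let $\{x_n\}\subset C$ satisfy*
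$$y_n=T_{\gamma,\zeta}J^B_\lambda(I-\lambda A)x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nf(x_n)+(I-\beta_nF)y_n\big),$$
*where $0<\inf\alpha_n\le\sup\alpha_n<1$, $\beta_n\in[0,1]$, $\beta_n\to0$, $\sum\beta_n=\infty$, and*
$$0<\gamma\le\zeta<\frac1{1+\sqrt{1+L^2}}.\tag{1.1}$$
*Then $x_n$ converges strongly to $u=P_\Gamma(I-F+f)u$.*

(The bound on $\rho$ is printed in [3] as $\rho<\max\{1,\varsigma/2\}$, but the proof uses $\rho<\varsigma/2$.)

Condition (1.1) comes from Ishikawa's original estimate and has remained standard in later work; see, for example, [4]. In Hilbert spaces, the assumption on $A$ can be weakened by using other algorithms [5–7], a direction we do not pursue. In Banach spaces, López *et al.* [8] studied forward–backward splitting, and Song and Ceng [9] combined it with fixed point problems of *strict* pseudocontractions. For a single Lipschitz pseudocontraction in a Banach space, Chidume and Zegeye [10] used a different, regularized iteration, and the plain Ishikawa iteration is considered in [11]. To our knowledge, neither the exact step size range of Theorem 1.1 nor its validity outside Hilbert spaces has been determined.

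This paper addresses both questions.

* In Hilbert spaces, Theorem 1.1 holds for a pair $(\gamma,\zeta)\in[0,1]^2$ **if and only if**
$$0<\zeta<\frac1{1+L},\qquad 0<\gamma\le\min\left\{\frac{2\zeta}{1+2\zeta+L^2\zeta^2},\ \frac{2\zeta(1-(1+L)\zeta)}{(1-L\zeta)^2}\right\}.\tag{1.2}$$
* With suitable vanishing $\gamma_n,\zeta_n$ and the accretive versions of its hypotheses, the theorem extends to uniformly convex, uniformly smooth spaces with $\limsup_{\varepsilon\to0}\delta_X(\varepsilon)/\varepsilon^3=\infty$. The bound $\delta_X(\varepsilon)\ge c\varepsilon^3$ is not enough, whatever the parameters.
* The extension nevertheless holds in every $L^p$, $1<p<\infty$, although $\delta_{L^p}(\varepsilon)$ has order $\varepsilon^p$ for $p\ge3$.

In all cases $\rho<\varsigma$ suffices.

## 2 Notations and lemmas

From now on $X$ is uniformly convex and uniformly smooth. Its modulus of convexity is
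$$\delta_X(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\}.$$
The normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$

We use the following terms.

* $B$ is *accretive* if $\langle a-b,j(x-y)\rangle\ge0$ whenever $a\in Bx$ and $b\in By$. It is *$m$-accretive* if, in addition, $J_\lambda^B=(I+\lambda B)^{-1}$ is defined on all of $X$ for $\lambda>0$.
* $F$ is *$\varsigma$-strongly accretive* if $\langle Fx-Fy,j(x-y)\rangle\ge\varsigma\|x-y\|^2$.
* $T$ is a *pseudocontraction* if $I-T$ is accretive.
* A mapping is *averaged* if it equals $(1-\theta)I+\theta N$ with $N$ nonexpansive and $0<\theta<1$.
* A nonexpansive $S$ is *strongly nonexpansive* if $(x_n-y_n)-(Sx_n-Sy_n)\to0$ whenever $\{x_n-y_n\}$ is bounded and $\|x_n-y_n\|-\|Sx_n-Sy_n\|\to0$.

The first three lemmas are known.

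**Lemma 2.1** ([12]) *In a uniformly convex space, averaged mappings, resolvents of accretive operators, and their compositions are strongly nonexpansive.*

**Lemma 2.2** ([13, 14]) *Let $G:X\to X$ be nonexpansive with $\operatorname{Fix}(G)\ne\emptyset$. There is a nonexpansive retraction $Q$ of $X$ onto $\operatorname{Fix}(G)$ such that*
$$\limsup_n\langle x-Qx,j(w_n-Qx)\rangle\le0$$
*for every $x\in X$ and every bounded sequence $\{w_n\}$ with $w_n-Gw_n\to0$.*

**Lemma 2.3** ([15]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

In the remaining lemmas, $T:C\to C$ is an $L$-Lipschitz pseudocontraction and $u\in\operatorname{Fix}(T)$. Put $M=I-T$ and $\Lambda=1+L$. Then $M$ is $\Lambda$-Lipschitz, and accretivity gives
$$\|x-y\|\le\|x-y+s(Mx-My)\|\qquad(x,y\in C,\ s\ge0).\tag{2.2}$$

**Lemma 2.4** *If $X$ is a Hilbert space and* (1.2) *holds, then for all $z\in C$,*
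$$\|T_{\gamma,\zeta}z-u\|\le\|z-u\|,\qquad\|T_{\gamma,\zeta}z-z\|\ge\gamma(1-L\zeta)\|Mz\|.$$

*Proof* We may assume $a:=Mz\ne0$. Put $w=z-\zeta a$ and $c=z-Tw=\zeta a+Mw$, so that $T_{\gamma,\zeta}z=z-\gamma c$. We have
$$\|c-a\|=\|Tz-Tw\|\le L\zeta\|a\|,$$
which proves the second inequality. Writing $\langle c,a\rangle=s\|a\|^2$, we also get
$$s\ge1-L\zeta,\qquad \|c\|^2\le(2s-1+L^2\zeta^2)\|a\|^2.$$
Monotonicity of $M$ between $z$ and $w$ gives $\langle a-Mw,a\rangle\ge0$, that is, $s\le1+\zeta$. Since $Mu=0$,
$$\langle c,z-u\rangle=\zeta\langle Mz,z-u\rangle+\langle Mw,w-u\rangle+\zeta\langle Mw,a\rangle\ge\zeta(s-\zeta)\|a\|^2.$$
Therefore
$$\|z-\gamma c-u\|^2\le\|z-u\|^2-\gamma\big[2\zeta(s-\zeta)-\gamma(2s-1+L^2\zeta^2)\big]\|a\|^2.$$
The bracket is affine in $s$. At $s=1-L\zeta$ and $s=1+\zeta$ it equals, respectively,
$$2\zeta(1-(1+L)\zeta)-\gamma(1-L\zeta)^2\quad\text{and}\quad2\zeta-\gamma(1+2\zeta+L^2\zeta^2).$$
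Both numbers are nonnegative by (1.2). □

In Banach spaces we compare Ishikawa's step with a relaxed resolvent step. The analogous view of the extragradient method appears in Nemirovski [16].

**Lemma 2.5** *Let $0<\gamma\le\zeta\le1/(2\Lambda)$ and $t=\zeta/(1-\zeta)$. For each $z\in C$ there is a unique $v=R_\zeta z\in C$ with $z=v+tMv$. The mapping $R_\zeta$ is nonexpansive, $\operatorname{Fix}(R_\zeta)=\operatorname{Fix}(T)$, and*
$$\tfrac12\|Mz\|\le\|Mv\|\le\|Mz\|,\tag{2.3}$$
$$\|T_{\gamma,\zeta}z-u\|\le\|z-u\|-\frac\gamma\zeta\big(\|z-u\|-\|v-u\|\big)+2L^2\gamma\zeta^2\|Mz\|.\tag{2.4}$$

*Proof* The equation reads $v=(1-\zeta)z+\zeta Tv$, and its right side is a contraction of $C$ as a function of $v$. The fixed point sets clearly agree, and (2.2) gives nonexpansiveness. It also gives
$$t\|Mv\|=\|z-v\|\le\|z-v+t(Mz-Mv)\|=t\|Mz\|.$$
Since $t\le2\zeta\le1/\Lambda$, we have $\|Mz\|\le(1+t\Lambda)\|Mv\|\le2\|Mv\|$. This proves (2.3).

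With $w=(1-\zeta)z+\zeta Tz$, we have
$$T_{\gamma,\zeta}z=\Big(1-\frac\gamma\zeta\Big)z+\frac\gamma\zeta v+\gamma(Tw-Tv).$$
Moreover, $\|w-v\|=\zeta\|Tz-Tv\|\le2L\zeta^2\|Mz\|$. Now (2.4) follows from the triangle inequality. □

For $p>2$, the unit sphere of $L^p$ is flat to order $p$ at $x$ in directions supported off the support of $x$. The next two lemmas show that a Lipschitz accretive mapping cannot point in such a direction.

**Lemma 2.6** *Let $v\in C$, $x=v-u$ and $a=Mv$. There is $b\in X$ with $\|b\|\le\Lambda\|a\|$ such that*
$$\langle a+sb,\ j(x+sa)\rangle\ge0\qquad\text{for all }s\in\mathbb R.\tag{2.5}$$

*Proof* For $0\le\eta\le\xi\le1$, the point
$$u+\xi x-\eta a=(1-\xi)u+(\xi-\eta)v+\eta Tv$$
lies in $C$. Let $m(\xi,\eta)$ be the value of $M$ there. For $0<\varepsilon<1$, set
$$b_\varepsilon=\frac1\varepsilon\int_\varepsilon^1\big(m(\xi,0)-m(\xi,\varepsilon)\big)\,d\xi .$$
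Then $\|b_\varepsilon\|\le\Lambda\|a\|$. By reflexivity, $b_\varepsilon$ converges weakly to some $b$ along a sequence $\varepsilon\to0$.

Fix $s$. The real function $g=\langle m,j(x+sa)\rangle$ is Lipschitz. By accretivity it is nondecreasing in the direction $(1,-s)$, so $\partial_\xi g-s\,\partial_\eta g\ge0$ almost everywhere. Integrating over $[\varepsilon,1]\times[0,\varepsilon]$ and dividing by $\varepsilon$ gives
$$\Big\langle\frac1\varepsilon\int_0^\varepsilon\big(m(1,\eta)-m(\varepsilon,\eta)\big)\,d\eta+sb_\varepsilon,\ j(x+sa)\Big\rangle\ge0.$$
The averaged integral tends to $Mv-Mu=a$, and (2.5) follows. □

**Lemma 2.7** *Let $p>2$ and $r>0$. There is $g_0>0$ with the following property. If $x,a,b\in L^p$ satisfy* (2.5), *$\|x\|=1$, $r\le\|a\|\le\Lambda$ and $\|b\|\le\Lambda^2$, then*
$$\int|x|^{p-2}a^2\ge g_0.$$

*Proof* Suppose that $W:=\int|x|^{p-2}a^2\to0$ along a sequence of such triples, whose index we suppress. Put $\varphi(\xi)=|\xi|^{p-2}\xi$. Then
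$$\int\min\{|x|,|a|\}^p\le W\to0,\qquad\Big|\int a\varphi(x)\Big|\le W^{1/2}\to0.$$
By the mean value theorem, for real $\xi,\eta$,
$$|\varphi(\xi+\eta)-\varphi(\xi)-\varphi(\eta)|\le c_p\min\{|\xi|,|\eta|\}\max\{|\xi|,|\eta|\}^{p-2}.$$
Recall that $j(y)$ is a positive multiple of $\varphi(y)$. For fixed $|s|\le1$, (2.5) and Hölder's inequality with exponents $p,\ p,\ p/(p-2)$ therefore give
$$0\le q(s):=\int(a+sb)\varphi(x+sa)=s\int b\varphi(x)+\varphi(s)\|a\|^p+|s|^p\int b\varphi(a)+o(1).$$
For $0<s\le1/2$, the linear terms cancel in $2q(s)+q(-2s)$, and
$$0\le2q(s)+q(-2s)\le s^{p-1}\big[-(2^{p-1}-2)r^p+(2+2^p)\Lambda^{p+1}s\big]+o(1).$$
Since $p>2$, the bracket is negative for small fixed $s$. This is a contradiction. □

**Lemma 2.8** *Let $0<r\le\Lambda$ and $0<\zeta\le1/(2\Lambda)$. Suppose that $z\in C$ and $\|Mz\|\ge r\|z-u\|$.*

(i) *We have $\|R_\zeta z-u\|\le\big(1-\delta_X(r\zeta/2)\big)\|z-u\|$.*

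(ii) *If $X$ is a closed subspace of $L^p$, $1<p<\infty$, then $\|R_\zeta z-u\|\le(1-g\zeta^2)\|z-u\|$, where $g>0$ does not depend on $z$ or $\zeta$.*

*Proof* We may assume $z\neq u$. Let $v=R_\zeta z$.

(i) We have $\|v-u\|\le\|z-u\|$, and $\|z-v\|\ge\frac{r\zeta}2\|z-u\|$ by (2.3). Using (2.2),
$$\|v-u\|\le\Big\|v-u+\frac t2Mv\Big\|=\Big\|\frac{(v-u)+(z-u)}2\Big\|\le\big(1-\delta_X(r\zeta/2)\big)\|z-u\|.$$

(ii) For $p\le2$, use (i) and $\delta_{L^p}(\varepsilon)\ge(p-1)\varepsilon^2/8$ [17].

Let $p>2$. Since $\|z-u\|\le(1+t\Lambda)\|v-u\|$, the ratio $\sigma=\|z-u\|/\|v-u\|$ lies in $[1,2]$. Put
$$x=\frac{v-u}{\|v-u\|},\qquad a=\frac{Mv}{\|v-u\|}.$$
Then $r/2\le\|a\|\le\Lambda$. Lemma 2.6, rescaled, and Lemma 2.7 with $r/2$ in place of $r$ give $\int|x|^{p-2}a^2\ge g_0$.

Convexity of $s\mapsto s^{p/2}$ yields the pointwise inequality
$$|x+ta|^p\ge|x|^p+\tfrac p2|x|^{p-2}(2txa+t^2a^2).$$
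Also, $\int|x|^{p-2}xa\ge0$ by accretivity. As $\|x+ta\|=\sigma$, integration gives
$$\tfrac p2g_0t^2\le\sigma^p-1\le p2^{p-1}(\sigma-1).$$
Hence $1-1/\sigma\ge2^{-p-1}g_0\zeta^2$. □

## 3 Main results

We first prove convergence and then show that the conditions are sharp.

**Algorithm 3.1** *Let $C$ be a nonempty closed convex subset of a uniformly convex, uniformly smooth real Banach space $X$. The data are:*

* *$A:C\to X$ such that $I-2\alpha A$ is nonexpansive, and $0<\lambda<2\alpha$;*
* *an $m$-accretive operator $B$ with $\operatorname{dom}B\subset C$;*
* *an $L$-Lipschitz pseudocontraction $T:C\to C$, with $L>1$;*
* *a Lipschitz, $\varsigma$-strongly accretive $F:C\to X$ and a $\rho$-Lipschitz $f:C\to X$, with $\rho<\varsigma$.*

*Given $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n,\zeta_n\in[0,1]$, compute*
$$\begin{cases}z_n=J^B_\lambda(I-\lambda A)x_n,\\ y_n=(1-\gamma_n)z_n+\gamma_nT\big((1-\zeta_n)z_n+\zeta_nTz_n\big),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nf(x_n)+(I-\beta_nF)y_n\big).\end{cases}\tag{3.1}$$

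As is implicit in [3], we assume that the iterates stay in $C$. This is automatic if $C=X$, or if $F=I$ and $f(C)\subset C$. In a Hilbert space, $I-2\alpha A$ is nonexpansive exactly when $A$ is $\alpha$-inverse strongly monotone.

**Theorem 3.2** *In the setting of Algorithm* 3.1, *let $\Gamma\neq\emptyset$ and*

(C1) $0<\inf\alpha_n\le\sup\alpha_n<1$;

(C2) *$\beta_n\to0$ and $\sum\beta_n=\infty$.*

*Suppose that one of the following holds:*

(C3a) *$X$ is a Hilbert space, $\gamma_n\equiv\gamma$, $\zeta_n\equiv\zeta$, and* (1.2) *is satisfied;*

(C3b) *$0<\gamma_n\le\zeta_n\to0$, $\ \gamma_n\zeta_n^2=O(\beta_n)$, and $\zeta_n\beta_n=o\big(\gamma_n\delta_X(r\zeta_n)\big)$ for every $r>0$;*

(C3c) *$X$ is a closed subspace of $L^p$ with $1<p<\infty$, $\ 0<\gamma_n\le\zeta_n\to0$, $\ \gamma_n\zeta_n^2=O(\beta_n)$, and $\beta_n=o(\gamma_n\zeta_n)$.*

*Then $\{x_n\}$ converges strongly to the unique $u\in\Gamma$ such that*
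$$\langle Fu-f(u),j(x-u)\rangle\ge0\qquad\text{for all }x\in\Gamma.\tag{3.2}$$

*Proof* Put $S=J_\lambda^B(I-\lambda A)$ and $\kappa=(\varsigma-\rho)/3$. Then $\operatorname{Fix}(S)=(A+B)^{-1}(0)$. The mapping $I-\lambda A$ is averaged, so $S$ is strongly nonexpansive by Lemma 2.1.

*Step 1: the point $u$.* For $x\ne y$ in $C$, let $a=(x-y)/\|x-y\|$ and $b=(Fx-Fy)/\|x-y\|$. By (2.1) and the uniform continuity of $j$,
$$\|a-\beta b\|^2\le1-2\beta\langle b,j(a-\beta b)\rangle\le1-2\beta\varsigma+o(\beta),$$
uniformly in $x,y$. Thus, for all sufficiently small $\beta\ge0$,
$$I-\beta F\ \text{ is }\ \big(1-(\varsigma-\kappa)\beta\big)\text{-Lipschitz}.\tag{3.3}$$

For $x\in\operatorname{dom}B$ we have $J^B_{1/k}x\to x$. By nonexpansiveness, $\{J^B_{1/k}x\}_k$ is then bounded for every $x\in X$. Let $\Pi x$ be its weak limit along a fixed free ultrafilter. The mapping $\Pi:X\to C$ is nonexpansive and equals the identity on $\operatorname{dom}B$.

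Put $R=R_{1/(2\Lambda)}$ and $G=\frac12(S\Pi+R\Pi)$. Clearly $\Gamma\subset\operatorname{Fix}(G)$. Conversely, let $Gx=x$ and take $u_0\in\Gamma$. Then $x-u_0$ is the midpoint of $S\Pi x-u_0$ and $R\Pi x-u_0$, whose norms are at most $\|x-u_0\|$. Strict convexity gives $S\Pi x=R\Pi x=x$. Hence $x\in\operatorname{dom}B$, so $\Pi x=x$ and $x\in\Gamma$.

Let $Q:X\to\Gamma$ be given by Lemma 2.2. By (3.3), $Q(I-\beta F+\beta f)$ is a contraction of the closed set $\Gamma$ for small $\beta>0$. Let $u$ be its fixed point and put $d=f(u)-Fu$. Applying Lemma 2.2 at $u+\beta d$ and using (2.3), we obtain
$$\limsup_k\langle d,j(w_k-u)\rangle\le0\tag{3.4}$$
for every bounded $\{w_k\}\subset\operatorname{dom}B$ with $w_k-Sw_k\to0$ and $Mw_k\to0$. Constant sequences give (3.2). Uniqueness follows because $F-f$ is strongly accretive.

*Step 2: the Ishikawa step.* We claim that, for all large $n$,
$$\|y_n-u\|\le(1+\kappa\beta_n)\|z_n-u\|.\tag{3.5}$$
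Under (C3a), this follows from Lemma 2.4. Under (C3b) or (C3c), inequality (2.4) gives a constant $K>0$ such that, for large $n$,
$$\|y_n-u\|\le\|z_n-u\|-\frac{\gamma_n}{\zeta_n}\big(\|z_n-u\|-\|R_{\zeta_n}z_n-u\|\big)+K\beta_n\|Mz_n\|.\tag{3.6}$$
Here $\|Mz_n\|\le\Lambda\|z_n-u\|$. Fix $r\in(0,\Lambda]$ and $P>0$. By Lemma 2.8 and the last condition in (C3b) or (C3c), all sufficiently large $n$ satisfy
$$\|Mz_n\|\ge r\|z_n-u\|\quad\Longrightarrow\quad\|y_n-u\|\le(1-P\beta_n)\|z_n-u\|.\tag{3.7}$$
Take $r=\min\{\kappa/K,\Lambda\}$. If the premise of (3.7) holds, its conclusion gives (3.5). Otherwise (3.5) follows directly from (3.6).

*Step 3: a recursion.* We consider only large $n$. Put $s_n=\|x_n-u\|$, $\eta_n=(1-\alpha_n)\beta_n$, and
$$h_n=(I-\beta_nF)y_n-(I-\beta_nF)u+\beta_n\big(f(x_n)-f(u)\big),$$
$$q_n=\alpha_n(x_n-u)+(1-\alpha_n)h_n.$$
Then $x_{n+1}-u=q_n+\eta_nd$. The three numbers
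$$\begin{aligned}D_n'&=s_n-\|z_n-u\|,\\ D_n''&=(1+\kappa\beta_n)\|z_n-u\|-\|y_n-u\|,\\ D_n'''&=\alpha_ns_n+(1-\alpha_n)\|h_n\|-\|q_n\|\end{aligned}$$
are nonnegative. Let $D_n$ be their sum. By (3.3),
$$\|h_n\|\le\big(1-(\varsigma-\kappa)\beta_n\big)\|y_n-u\|+\rho\beta_ns_n\le(1-\kappa\beta_n)s_n-\tfrac12(D_n'+D_n'').$$
Consequently,
$$\|q_n\|\le(1-\kappa\eta_n)s_n-\tfrac12(1-\alpha_n)D_n.\tag{3.8}$$
In particular,
$$s_{n+1}\le(1-\kappa\eta_n)s_n+\eta_n\|d\|\le\max\{s_n,\|d\|/\kappa\},\tag{3.9}$$
so $\{x_n\}$, $\{z_n\}$ and $\{y_n\}$ are bounded.

From (2.1), (3.8) and $\|q_n\|^2\le s_n\|q_n\|$, we get
$$s_{n+1}^2\le(1-\kappa\eta_n)s_n^2+\eta_nb_n,\qquad b_n=2\langle d,j(x_{n+1}-u)\rangle-\frac{s_nD_n}{2\beta_n},$$
where $b_n:=0$ if $\beta_n=0$. Since $\sum\eta_n=\infty$, Lemma 2.3 completes the proof once we know that $\limsup b_n\le0$.

*Step 4: $\limsup b_n\le0$.* Suppose that $b_n\ge c>0$ on an infinite set of indices. All limits below are taken along this set.

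Since $2\|d\|s_{n+1}\ge c$, (3.9) gives $\liminf s_n>0$. The definition of $b_n$ then gives $D_n=O(\beta_n)$. From $D_n'\to0$ and the strong nonexpansiveness of $S$, we obtain $x_n-z_n\to0$. Hence
$$z_n-Sz_n=Sx_n-Sz_n\to0,\qquad\liminf\|z_n-u\|>0.$$
We show that $Mz_n\to0$.

*Case 1: (C3a) holds.* We have $h_n-(y_n-u)\to0$. Since $D_n',D_n''\to0$, it follows that $s_n-\|h_n\|\to0$. In a Hilbert space,
$$\big(\alpha_ns_n+(1-\alpha_n)\|h_n\|\big)^2-\|q_n\|^2=\alpha_n(1-\alpha_n)\big[\|x_n-u-h_n\|^2-(s_n-\|h_n\|)^2\big].$$
The left side tends to zero because $D_n'''\to0$. By (C1), $x_n-y_n\to0$. Thus $y_n-z_n\to0$, and Lemma 2.4 gives $Mz_n\to0$.

*Case 2: (C3b) or (C3c) holds.* If $Mz_n\not\to0$, the premise of (3.7) holds along a subsequence for some $r>0$. For every $P$, we then have $D_n''\ge P\beta_n\|z_n-u\|$ eventually along that subsequence. This contradicts $D_n=O(\beta_n)$.

In both cases $\|y_n-z_n\|\le\Lambda\|Mz_n\|\to0$, so $x_{n+1}-z_n\to0$ by (3.1). Applying (3.4) to $\{z_n\}$ and using the uniform continuity of $j$, we get
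$$\limsup\langle d,j(x_{n+1}-u)\rangle\le0.$$
This contradicts $b_n\ge c$. □

**Corollary 3.3** *In the setting of Algorithm* 3.1, *let $\Gamma\ne\emptyset$ and let* (C1) *hold.*

(i) *Suppose that $X$ is a closed subspace of $L^p$, $1<p<\infty$, or that $\delta_X(\varepsilon)/\varepsilon^3\to\infty$ as $\varepsilon\to0$. Then $x_n\to u$ for*
$$\gamma_n=\zeta_n=(n+1)^{-1/3},\qquad\beta_n=(n+1)^{-1}.$$

(ii) *If $\limsup_{\varepsilon\to0}\delta_X(\varepsilon)/\varepsilon^3=\infty$, then $x_n\to u$ for some sequences $\beta_n,\gamma_n,\zeta_n$ that depend only on $\delta_X$.*

*Proof* Part (i) follows from (C3c) and (C3b).

For (ii), choose $\varepsilon_k\in(0,1)$ with $\varepsilon_k\to0$ and $K_k:=\delta_X(\varepsilon_k)/\varepsilon_k^3\to\infty$. Put $\xi_k=\varepsilon_k\min\{K_k,1/\varepsilon_k\}^{1/6}$. Then $\xi_k\to0$ and $\xi_k/\varepsilon_k\to\infty$. For each $r>0$ and large $k$,
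$$\delta_X(r\xi_k)\ge\delta_X(\varepsilon_k)\ge K_k^{1/2}\xi_k^3.$$
Let $\{\zeta_n\}$ list the numbers $\xi_k$ in order, each repeated $\lceil\xi_k^{-3}\rceil$ times. With $\gamma_n=\zeta_n$ and $\beta_n=\zeta_n^3$, conditions (C2) and (C3b) hold. □

Next we show that (1.2) cannot be enlarged.

**Theorem 3.4** *Let $L>1$, and let $(\gamma,\zeta)\in[0,1]^2$ violate* (1.2). *There are data in the Euclidean plane satisfying all hypotheses of Theorem* 1.1 *except* (1.1), *with $\Gamma=\{0\}$, such that $x_n\not\to0$ for every choice of $\alpha_n,\beta_n$ satisfying* (C1) *and* (C2). *If $\gamma>0$, then $\|x_n\|\to\infty$.*

*Proof* Identify the plane with $\mathbb C$ and take $F=I$. If $\gamma=0$, choose $C=\mathbb C$, $A=B=T=0$ and $f\equiv x_0\ne0$. Then $x_n\equiv x_0$.

Let $\gamma>0$. We first find a closed convex cone $C$, a positively homogeneous $L$-Lipschitz pseudocontraction $T:C\to C$, and $z\in C\setminus\{0\}$ such that
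$$T_{\gamma,\zeta}z=mz\quad\text{for some }m\in\mathbb C\text{ with }|m|>1.\tag{3.10}$$

*Case 1: $\gamma(1+2\zeta+L^2\zeta^2)>2\zeta$.* Take $C=\mathbb C$, $z=1$ and $Tx=(1-ik)x$, where $k=\sqrt{L^2-1}$. Then $m=1-\gamma\zeta k^2-i\gamma k(1+\zeta)$, and
$$|m|^2-1=\gamma k^2\big[\gamma(1+2\zeta+L^2\zeta^2)-2\zeta\big]>0.$$

*Case 2: the remaining pairs.* Now $\zeta>0$, and there is $\sigma\in(0,1+L)$ with
$$E:=\gamma(1+\zeta-\sigma\zeta)^2-2\zeta(1-\sigma\zeta)>0.$$
Indeed, if $\zeta>1/(1+L)$, take $\sigma=1/\zeta$. Otherwise the failure of (1.2) gives $E>0$ at $\sigma=1+L$, and we decrease $\sigma$ slightly.

Choose $\varepsilon>0$ with $\max\{1,|1-\sigma|\}+\varepsilon\le L$. On $C=\{\operatorname{Re}x\ge0\}$, define
$$T(re^{i\theta})=\big(1-ik(\theta)\big)re^{i\theta},\qquad k(\theta)=\max\{-\varepsilon,\min\{\sigma\theta,\varepsilon\}\},\qquad|\theta|\le\pi/2.$$
The image has argument $\theta-\arctan k(\theta)\in[-\pi/2,\pi/2]$, so $T(C)\subset C$. The mapping $T$ is continuous. Off finitely many rays, its derivative in the orthonormal frame $(e^{i\theta},ie^{i\theta})$ is
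$$\begin{pmatrix}1&k\\-k&1-k'\end{pmatrix},\qquad k'\in\{0,\sigma\}.$$
This matrix has norm at most $L$ and symmetric part at most $I$. Integration along segments shows that $T$ is an $L$-Lipschitz pseudocontraction.

Take $z=e^{i\theta}$ with $\theta>0$ small. The values of $k$ at the arguments of $z$ and $(1-\zeta)z+\zeta Tz$ are
$$k_1=\sigma\theta,\qquad k_2=\sigma\big(\theta-\arctan(\zeta\sigma\theta)\big)=\sigma(1-\sigma\zeta)\theta+O(\theta^3).$$
Hence $m=1-\gamma\zeta k_1k_2-i\gamma(\zeta k_1+k_2)$, and
$$|m|^2=1+\gamma\sigma^2E\theta^2+O(\theta^4)>1.$$
This proves (3.10).

In either case, fix $\omega\in(1,|m|)$ and put $c=\omega/m$, so that $|c|<1$. Let $\lambda=1$, $Ax=(1-c)x$ and $f=0$, and let $B$ be the normal cone operator of $C$. Then $A$ is $\alpha$-inverse strongly monotone with
$$\alpha=\frac{\operatorname{Re}(1-c)}{|1-c|^2}>\frac12.$$
The mapping $J^B_1(I-A):x\mapsto P_C(cx)$ is a strict contraction fixing $0$, so $\Gamma=\{0\}$.

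Start at $x_0=mz\in C$. If $x_n=r_nmz$ with $r_n>0$, then $z_n=r_n\omega z$ and $y_n=\omega x_n$. By induction,
$$x_{n+1}=\big[\alpha_n+(1-\alpha_n)(1-\beta_n)\omega\big]x_n.$$
These factors are positive, and their lower limit exceeds $1$. Thus $\|x_n\|\to\infty$. □

Finally, the cubic threshold in Corollary 3.3 is sharp.

**Theorem 3.5** *There is a uniformly smooth space $X=(\mathbb R^3,N)$ with $\delta_X(\varepsilon)\ge c\varepsilon^3$ for some $c>0$, and there are data and a starting point as in Algorithm* 3.1, *with $C=X$, $T$ linear and $\Gamma=\{0\}$, such that*
$$N(x_n)\ge1\quad\text{for all }n$$
*for every choice of $\lambda>0$ and $\alpha_n,\beta_n,\gamma_n,\zeta_n\in[0,1]$.*

*Proof* Let
$$T(b_1,b_2,b_3)=(b_2,b_3,0),\qquad V_\tau=\exp(\tau(T-I)),\qquad \mathbf e=(1,1,1),\qquad\ell(b)=b_1.$$
Call a norm $N$ on $\mathbb R^3$ *admissible* if $N(\mathbf e)=1$, $|\ell|\le N$, and every $V_\tau$, $\tau\ge0$, is nonexpansive for $N$.

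*Step 1: an admissible norm with cubic convexity.* Put
$$h(\tau)=\ell(V_\tau\mathbf e)=e^{-\tau}(1+\tau+\tau^2/2).$$
Since $h'(\tau)=-\tau^2e^{-\tau}/2$, there are $c_1,c_2>0$ with
$$1-h(\tau)^3\ge c_1\min\{\tau,1\}^3,\qquad\|V_\tau\mathbf e-h(\tau)\mathbf e\|_3\le c_2\min\{\tau,1\}.$$
Define two norms by
$$|b|_0^3=|\ell(b)|^3+c_1c_2^{-3}\|b-\ell(b)\mathbf e\|_3^3,\qquad N_1(b)=\sup_{\tau\ge0}|V_\tau b|_0 .$$
Then $|V_\tau\mathbf e|_0\le1=|\mathbf e|_0$, so $N_1$ is admissible.

Because $V_\tau\to0$, the supremum is attained in a fixed compact interval, on which the inverses $V_\tau^{-1}$ are uniformly bounded. The space $(\mathbb R^3,|\cdot|_0)$ embeds isometrically in an $L^3$ space, so it satisfies Clarkson's inequality
$$\Big|\frac{b+b'}2\Big|_0^3+\Big|\frac{b-b'}2\Big|_0^3\le\frac{|b|_0^3+|b'|_0^3}2.$$
Apply this to $V_\tau b$ and $V_\tau b'$, with $\tau$ maximizing for the midpoint. For some $c_3>0$, we get
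$$N_1\Big(\frac{b+b'}2\Big)^3\le\frac{N_1(b)^3+N_1(b')^3}2-c_3\|b-b'\|_3^3.\tag{3.11}$$

*Step 2: a smooth admissible norm.* Repeat Step 1 in the dual space, with $V_\tau^*$ in place of $V_\tau$ and the roles of $\mathbf e$ and $\ell$ exchanged. The function $h$ is unchanged. We obtain a strictly convex norm $N_*$ for which each $V_\tau^*$ is nonexpansive, $N_*(\ell)=1$, and $|\phi(\mathbf e)|\le N_*(\phi)$ for all $\phi$. Its dual norm $N_2$ on $\mathbb R^3$ is smooth and admissible.

*Step 3: combining the norms.* In the spirit of Asplund averaging [18], we use a kernel average in the sense of Bauschke and Wang [19]:
$$N(b)^3=\min_{w\in\mathbb R^3}\Big\{\tfrac12N_1(b+w)^3+\tfrac12N_2(b-w)^3+\|w\|_3^3\Big\}.$$
The right side is convex, even, homogeneous of degree three and positive for $b\neq0$. Hence $N$ is a norm.

Each $V_\tau$ is nonexpansive for $N_1$, $N_2$ and $\|\cdot\|_3$, and therefore for $N$. Convexity of $|\ell|^3$ gives $|\ell|\le N$, and $w=0$ gives $N(\mathbf e)\le1$. Thus $N$ is admissible.

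Let $w,w'$ be minimizers for $b,b'$. Testing with $(w+w')/2$ and using (3.11) and Clarkson's inequality, we find
$$\frac{N(b)^3+N(b')^3}2-N\Big(\frac{b+b'}2\Big)^3\ge\frac{c_3}2\|b-b'+w-w'\|_3^3+\frac18\|w-w'\|_3^3\ge c_4N(b-b')^3$$
for some $c_4>0$. Consequently $\delta_X(\varepsilon)\ge c_4\varepsilon^3/3$.

The differentiable function
$$y\mapsto\tfrac12N_1(b+w)^3+\tfrac12N_2(2y-b-w)^3+\|b+w-y\|_3^3$$
majorizes the convex function $N^3$ and agrees with it at $y=b$. So $N^3$ is differentiable at every $b$. Being smooth and finite-dimensional, $X$ is uniformly smooth.

*Step 4: the problem.* Admissibility gives $j(\mathbf e)=\ell$ and $\langle b-V_\tau b,j(b)\rangle\ge0$. Dividing by $\tau$ and letting $\tau\downarrow0$ shows that $T$ is a pseudocontraction. It is linear, hence Lipschitz, and $\operatorname{Fix}(T)=\{0\}$.

Let $Bx=\ker\ell$ for $x\in\mathbb R\mathbf e$, and $Bx=\emptyset$ otherwise. Since $j(\mathbf e)=\ell$, the operator $B$ is $m$-accretive, with $J_\lambda^Bb=\ell(b)\mathbf e$. Take $A=0$, $F=I$, $f\equiv\mathbf e$ and $x_0=\mathbf e$. Then $\Gamma=\{0\}$.

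If $\ell(x_n)=1$, then $z_n=\mathbf e$, and $y_n$ is a convex combination of $\mathbf e$, $T\mathbf e$ and $T^2\mathbf e$. The functional $\ell$ equals $1$ at all three points, so $\ell(y_n)=\ell(x_{n+1})=1$. By induction, $N(x_n)\ge\ell(x_n)=1$ for all $n$. □

**Remark 3.6** Both entries of the minimum in (1.2) exceed $\zeta$ when $2\zeta+L^2\zeta^2<1$, which is the restriction on $\zeta$ in (1.1). Hence (1.2) strictly contains (1.1), and Theorem 3.2 contains Theorem 1.1. The admissible range of $\gamma$ asymptotically doubles as $\zeta\to0$, and $\zeta$ may be taken arbitrarily close to $1/(1+L)$. Outside Hilbert spaces our results require $\zeta_n\to0$. We do not decide whether constant step sizes can work in $L^p$ for $p\ne2$.

## References

1. Chidume, CE, Mutangadura, SA: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359–2363 (2001)
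2. Ishikawa, S: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147–150 (1974)
3. Yao, Y, Agarwal, RP, Liou, YC: Iterative algorithms for quasi-variational inclusions and fixed point problems of pseudocontractions. Fixed Point Theory Appl. **2014**, 82 (2014)
4. Chang, SS, Wang, L, Qin, LJ: Split equality fixed point problem for quasi-pseudo-contractive mappings with applications. Fixed Point Theory Appl. **2015**, 208 (2015)
5. Tseng, P: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
6. Malitsky, Y, Tam, MK: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
7. Muñoz García, F, Roldán, F: Forward-reflected-backward algorithm with linesearch. arXiv:2607.20113 (2026)
8. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. **2012**, Article ID 109236 (2012)
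9. Song, YL, Ceng, LC: Convergence theorems for accretive operators with nonlinear mappings in Banach spaces. Abstr. Appl. Anal. **2014** (2014)
10. Chidume, CE, Zegeye, H: Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. Proc. Am. Math. Soc. **132**, 831–840 (2004)
11. Kang, SM, Rafiq, A: On convergence results for Lipschitz pseudocontractive mappings. J. Appl. Math. **2012**, Article ID 902601 (2012)
12. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houst. J. Math. **3**, 459–470 (1977)
13. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
14. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)
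15. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
16. Nemirovski, A: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
17. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
18. Asplund, E: Averaged norms. Isr. J. Math. **5**, 227–233 (1967)
19. Bauschke, HH, Wang, X: The kernel average for two convex functions and its application to the extension and representation of monotone operators. Trans. Am. Math. Soc. **361**, 5947–5965 (2009)
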